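# Noisy Sign Component Decomposition via Windowed ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that decomposes a noisy $n\times n$ matrix into $r$ random rank-one sign matrices. The existing guarantee for this factorization requires exact data and $r\lesssim\sqrt{2n}$, and the noisy case was left open. Our algorithm (a) cuts the spectrum into narrow windows, (b) unmixes each window by independent component analysis on held-out rows, and (c) refines each component separately. It works for arbitrary weights when $r\le\sqrt n/\mathrm{polylog}\,n$, and for spread-out weights when $r\le n^{3/4}/\mathrm{polylog}\,n$. Under Gaussian noise it finds every component above the rank-one detection threshold and attains the Bayes-optimal mean squared error, which we determine. When the noise is of order $1/\sqrt{\log n}$ with a small enough constant, it recovers every sign exactly.

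## 1 Introduction

*Sign component decomposition* expresses a symmetric matrix as a weighted sum of rank-one sign matrices. We observe such a sum in noise:
$$
Y=X+\sigma W,\qquad X=\sum_{i=1}^r\tau_i\,u_iu_i^\top,\qquad u_i=s_i/\sqrt n. \tag{1}
$$
Here $s_i\in\{\pm1\}^n$ are the *components* and $\tau_i>0$ are the *weights*. The symmetric matrix $W$ has independent entries $W_{ab}\sim\mathcal N(0,1/n)$ for $a<b$ and $W_{aa}\sim\mathcal N(0,2/n)$.

One example is a Hopfield network, where $Y$ is a noisy synaptic matrix and the task is to read off the stored patterns (see, e.g., Camilli and Mézard, 2023). More generally, (1) models similarities between objects with many latent binary features.

The difficulty depends on whether the rank is (a) *fixed*, (b) *growing* but sublinear, or (c) *extensive*, meaning proportional to $n$. We address the second regime.

The *rank-one* problem is well understood. The top eigenvector correlates with the component when $\tau_1>\sigma$ (see, e.g., Benaych-Georges and Nadakuditi, 2011). Approximate message passing (AMP) started from that eigenvector is Bayes-optimal (Deshpande et al., 2017; Montanari and Venkataramanan, 2021). At *growing* rank, an eigenvector can be a mixture of many components with vanishing overlap with each, so this starting point is lost.

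Two lines of work consider growing rank. Kueng and Tropp (2021) solve the noiseless problem by semidefinite programming when the components are Schur independent. This condition forces $r\le(1+\sqrt{8n-7})/2$, and random components satisfy it essentially up to that limit (Luh, 2026). Kueng and Tropp note that their argument is unstable under perturbation, and they pose the factorization of noisy matrices as an open problem.

Separately, Pourkamali et al. (2024) argue that the optimal error at sublinear rank is given by the rank-one formula, and conjecture that an efficient decimation algorithm attains it. Barbier et al. (2024) prove the information-theoretic prediction for slowly growing rank, below $n^{1/10}$. To our knowledge, no efficient algorithm has been proved optimal for sign components at polynomial rank.

We study the following problem: *given $Y$, recover the components in polynomial time with the smallest error that the noise permits.*

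> **Algorithm 1 (WindowICA)**
>
> **Input:** $Y$, the noise level $\sigma$, and a margin $\varepsilon$.
>
> **Step I.** Hold out some coordinates. Group the eigenvectors of the remaining block into overlapping windows of width about $n^{-1/4}$.
>
> **Step II.** Project the held-out rows onto each window and unmix them. Merge the results into one list.
>
> **Step III.** Refine each listed vector by AMP, or by repeated rounding if the noise is small.
>
> **Output:** Estimates of the components and of $X$.

We contribute two ideas. (a) Although eigenvectors mix the components, each component is confined to a much narrower spectral window than operator-norm perturbation bounds indicate. (b) Each window defines an overcomplete independent component analysis (ICA) problem whose solution reveals the eigenvector that a component *would have had if it were alone*. This reduces (1) to $r$ rank-one problems.

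As a result, we solve the problem of Kueng and Tropp for random components and Gaussian noise, with optimal error. For spread-out weights the rank can exceed their noiseless limit by a factor of nearly $n^{1/4}$. Section 2 presents the algorithm and the results, and the appendices contain the proofs.

## 2 Sign Component Decomposition via Windowed ICA

### 2.1 Algorithm Overview

Let $\psi_i$ be a top unit eigenvector of the unobserved matrix
$$
Y_i:=\tau_iu_iu_i^\top+\sigma W .
$$
We call $\psi_i$ the $i$-th **solo eigenvector**. Steps I and II estimate the solo eigenvectors from $Y$. Step III then treats each component as if the others were absent.

### 2.2 Assumptions

Write $\ell:=\log n$ and $w:=n^{-1/4}$. Fix constants $\tau_0\in(0,1]$ and $\varepsilon\in(0,1/4]$.

**Assumption 2.1.** The components are uniform on $\{\pm1\}^n$ and independent of each other and of $W$. The weights are deterministic and lie in $[\tau_0,1]$. The noise level $\sigma\in[0,1]$ is known.

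**Assumption 2.2.** Every closed interval of length $w$ contains at most $K:=\sqrt n/\ell^{10}$ weights, counted with multiplicity.

Assumption 2.2 implies $r\le2n^{3/4}/\ell^{10}$. It holds in the following two cases:

- The weights are *arbitrary*, for instance all equal, and $r\le\sqrt n/\ell^{10}$.
- The weights are drawn independently from a bounded density and $r\le n^{3/4}/\ell^{11}$. Here it holds with high probability, by a Chernoff bound.

The algorithm does not know the weights. "With high probability" means with probability $1-o(1)$.

### 2.3 Step I: Spectral Windows

Put $p:=\lfloor n/(4\ell)\rfloor$ and $N:=n-4p$. The leading $N\times N$ block of $Y$ is
$$
H=UTU^\top+Z.
$$
Here $T=\mathrm{diag}(\tau)$, the columns $\bar u_i$ of $U$ are the first $N$ coordinates of the $u_i$, and $Z$ is the leading block of $\sigma W$. We embed $\mathbb R^N$ in $\mathbb R^n$ by padding with zeros.

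**Construction of the windows.** A single component of weight $\tau>\sigma$ produces an eigenvalue near $\tau+\sigma^2/\tau$. For $x>2\sigma$, define the inverse map and a scale factor by
$$
t(x):=\tfrac12\big(x+\sqrt{x^2-4\sigma^2}\big),\qquad \nu(x):=\sqrt{t(x)^2-\sigma^2}.
$$
Let $J:=\{x\in(2\sigma,3]:t(x)\ge\sigma+\varepsilon\}$. For each $\theta\in J\cap w\mathbb Z$, let $V\in\mathbb R^{N\times d}$ collect orthonormal eigenvectors of $H$ for the eigenvalues in $[\theta-\ell w,\theta+\ell w]$. We skip the window if $d=0$ or $d>\sqrt n$. Within a window we abbreviate $t=t(\theta)$ and $\nu=\nu(\theta)$.

**The ICA model of a window.** For each held-out index $a>N$, set $x_a:=\sqrt n\,\nu^{-1}V^\top Y_{[N],a}$. Then
$$
x_a=M(s_{1,a},\dots,s_{r,a})^\top+\frac\sigma\nu\, g_a,\qquad M:=\nu^{-1}V^\top UT,\qquad g_a\sim\mathcal N(0,I_d). \tag{2}
$$
Given $(U,Z)$, these are independent samples from a noisy ICA model with $r$ sources in dimension $d$. Let $b_1,\dots,b_r$ be the columns of $M$. Call $j$ *visible* in the window if $\|b_j\|\ge1/2$.

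**Lemma 2.1.** *With high probability, the following hold simultaneously.*

*(a) In every window, $MM^\top=I+o(1)$ and $d=O(\sqrt n/\ell^8)$.*

*(b) If $j$ is visible in a window, then $t=\tau_j+o(1)$ and $V^\top\psi_j=\pm b_j+o(1)$. If $j\ne j'$ are each visible in some window, then $\langle\psi_j,\psi_{j'}\rangle=o(1)$.*

*(c) If $\tau_i\ge\sigma+2\varepsilon$, then $\|b_i\|=1+o(1)$ in some window.*

**Intuition.** Efficient ICA methods based on fourth moments use about $d^2$ samples (Auddy and Yuan, 2025), so we can afford $d\approx\sqrt n$. The interaction between components has operator norm about $\sqrt{r/n}$, and windows of that width would only allow $r\approx n^{2/3}$. However, most of the interaction is between components with distant weights. Discounting it accordingly permits windows of width about $r/n$. These have dimension $r^2/n$, which leads to the exponent $3/4$.

The same localization scale occurs in the Rosenzweig–Porter model (von Soosten and Warzel, 2019). Our proof uses a relative perturbation bound in the spirit of Jirak and Wahl (2020).

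### 2.4 Step II: Estimation of the Solo Eigenvectors

**The cumulant operator.** Define the *atoms* $A_j:=b_jb_j^\top$ and the operator
$$
\mathcal C(G):=\sum_j\langle G,A_j\rangle A_j
$$
on symmetric $d\times d$ matrices with the Frobenius inner product. For a pair of samples $x,x'$, let
$$
P:=(xx^\top-x'x'^\top)/\sqrt2,\qquad Q:=(xx'^\top+x'x^\top)/\sqrt2 .
$$
Split the samples into two batches of $p$ pairs. Let $\widehat{\mathcal C}_1$ and $\widehat{\mathcal C}_2$ be the batch averages of the operator $G\mapsto\frac12(\langle Q,G\rangle Q-\langle P,G\rangle P)$. Both are unbiased estimates of $\mathcal C$.

**Unmixing.** Let $\Pi$ project onto the eigenspaces of $\widehat{\mathcal C}_1$ with eigenvalue at least $1/2$. Repeat the following $n$ times:

1. Draw a standard Gaussian element $G$ of the range of $\Pi$.
2. Compute a top unit eigenvector $\xi$ of $\widehat{\mathcal C}_2(G)$.
3. Record the *candidate* $(V\xi,t)$ with *score* $\langle\xi\xi^\top,\widehat{\mathcal C}_1(\xi\xi^\top)\rangle$.

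Working in the span of the atoms is an established approach to overcomplete ICA (De Lathauwer et al., 2007; Podosinnikova et al., 2019). The Gaussian contraction comes from robust tensor decomposition (Ma et al., 2016; Schramm and Steurer, 2017). Auddy and Yuan (2025) project before contracting to reach about $d^2$ samples in complete ICA. Our version must also tolerate many short columns $b_j$, which we do not try to recover.

**Lemma 2.2.** *With high probability, the following hold in every window.*

*(a) Every candidate has score at most $\max_j\langle\xi,b_j\rangle^2+o(1)$.*

*(b) If $\|b_i\|=1+o(1)$, then some candidate has $\langle\xi,b_i\rangle^2\ge1-o(1)$ and score at least $1-o(1)$.*

**Merging.** Pool the candidates of score at least $0.99$ from all windows and scan them by decreasing score. Keep a candidate if its vector has absolute inner product below $1/2$ with every vector already kept. Afterwards, delete the candidates with $t<\sigma+3\varepsilon$.

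### 2.5 Step III: Refinement

**Message passing.** For a matrix $B$, a number $\lambda>1$ and a unit vector $v$, the rank-one AMP recursion is
$$
\begin{aligned}
&h^0=\sqrt{n\lambda^2(\lambda^2-1)}\;v,\qquad m^{-1}=h^0/\lambda^2,\\
&m^k=\tanh(h^k),\qquad h^{k+1}=\lambda Bm^k-\lambda^2\big(1-\|m^k\|^2/n\big)m^{k-1}\quad(k\ge0).
\end{aligned}\tag{3}
$$
For each listed pair $(v_i,t_i)$, run a constant number of steps with $(B,\lambda,v)=(Y/\sigma,t_i/\sigma,v_i)$. Call the result $m_i$.

**Denoising.** Put $c_i:=t_i\|m_i\|^2/n$ and order the list by decreasing $c_i$. Let $P_i$ project onto the span of the first $i$ vectors in this order, with $P_0=0$. Return
$$
\widehat X:=\sum_i c_i(P_i-P_{i-1}).
$$
For this estimate we take $r$ as known, and return $0$ if the list has more than $r$ entries.

**Rounding.** When the noise is small, start from $\mathrm{sign}(v_i)$ and apply $x\mapsto\mathrm{sign}(Yx)$ for $\lceil\log_2n\rceil+1$ steps.

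### 2.6 Theoretical Results

Assumptions 2.1 and 2.2 are in force throughout. The algorithm uses $O(n^4)$ real arithmetic operations, counting an eigendecomposition at cubic cost.

**Theorem 2.1 (Reduction to rank one).** *With high probability, the list from Step II can be indexed as $(v_i,t_i)_{i\in\mathcal I}$, where*
$$
\{i:\tau_i\ge\sigma+4\varepsilon\}\subseteq\mathcal I\subseteq\{i:\tau_i\ge\sigma+2\varepsilon\}
$$
*and*
$$
\max_{i\in\mathcal I}\Big(\min_\pm\|v_i\pm\psi_i\|+|t_i-\tau_i|\Big)=o(1).
$$

Set $q(\lambda):=0$ for $\lambda\le1$. For $\lambda>1$, let $q(\lambda)$ be the unique positive solution of
$$
q=\mathbb E\tanh(\lambda^2q+\lambda\sqrt q\,\zeta),\qquad \zeta\sim\mathcal N(0,1).
$$
This is the optimal squared overlap in the rank-one problem with signal-to-noise ratio $\lambda$.

**Theorem 2.2 (Optimal error).** *Fix $\sigma\in(0,1]$ and $\eta>0$, and let*
$$
\mathcal R:=\sum_{i=1}^r\tau_i^2\big(1-q(\tau_i/\sigma)^2\big).
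$$
*For a small enough constant $\varepsilon$ and a large enough constant number of AMP steps, the following hold.*

*(a) For each $i$ with $\tau_i\ge\sigma+4\varepsilon$, we have $\langle u_i,m_i\rangle^2/\|m_i\|^2\ge q(\tau_i/\sigma)-\eta$ with probability $1-o(1)$, uniformly in $i$.*

*(b) $\mathbb E\|\widehat X-X\|_F^2\le\mathcal R+\eta r$ for all large $n$.*

*(c) Every estimator $\widetilde X(Y)$, even one that knows the weights and has unlimited time, satisfies $\mathbb E\|\widetilde X-X\|_F^2\ge\mathcal R-o(r)$.*

**Theorem 2.3 (Exact recovery).** *Fix $\gamma\in(0,1)$ and take $\varepsilon=\tau_0/8$. If*
$$
\sigma\le(1-\gamma)\frac{\min_i\tau_i}{\sqrt{2\log(nr)}},
$$
*then with high probability rounding returns exactly $s_1,\dots,s_r$, up to order and global signs. If $\sigma=0$, a linear system then gives the exact weights.*

## 3 Conclusion

Under Assumption 2.2, a noisy sum of random sign matrices can be decomposed in polynomial time as accurately as if each term were observed alone. This covers rank $\sqrt n$ for all weights and rank $n^{3/4}$ for spread-out weights, up to logarithmic factors. We have not shown that these exponents are computationally optimal. In particular, we do not settle the conjecture of Pourkamali et al. for equal weights above rank $\sqrt n$, and we do not treat adversarial noise.

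## Appendix A: Technical Details

In Appendices A and B, the constants $c,C$ and the rates in $o(1)$ depend only on $\varepsilon$ and $\tau_0$. Unmarked norms and error terms are Euclidean for vectors and operator norms for matrices. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We freely intersect polynomially many such events.

### A.1 Concentration Inequalities

We use two standard bounds (see Vershynin, 2018).

**Hanson–Wright.** If $z$ has independent centered coordinates with sub-Gaussian norm at most $C$, then
$$
\Pr\big[|z^\top Bz-\mathbb Ez^\top Bz|>s\big]\le2\exp\big(-c\min\{s^2/\|B\|_F^2,\ s/\|B\|\}\big).
$$

**Matrix Bernstein.** Let $S$ be a random symmetric matrix of dimension at most $n$ with $\|S\|\le L$ and $\|\mathbb ES^2\|\le v$. Then w.o.p. the average of $p$ independent copies is within $C(\ell\sqrt{v/p}+\ell^2L/p)$ of $\mathbb ES$.

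### A.2 The Resolvent of the Noise

Let $R(z):=(z-Z)^{-1}$ and $g(z):=n^{-1}\mathrm{tr}\,R(z)$. On $J$ we have $x\ge2\sigma+\varepsilon^2/2$ and $\varepsilon\le\nu(x)\le t(x)\le3$.

We have $\|W\|\to2$ in probability and $N/n\to1$. Together with the semicircle law, this shows that with high probability
$$
\|Z\|\le2\sigma+\frac{\varepsilon^2}4,\qquad g(x)=\frac1{t(x)}+o(1),\qquad -g'(x)=\frac1{\nu(x)^2}+o(1) \tag{4}
$$
uniformly on $J$. The convergence is also uniform in $\sigma$, because the test functions $u\mapsto(x-\sigma u)^{-k}$, $k=1,2$, are uniformly Lipschitz on $|u|\le2+\varepsilon^2/4$.

We condition on a $Z$ satisfying (4). Then $\|R(z)\|\le C$ whenever $\mathrm{Re}\,z\in J$.

**Lemma A.1.** *Let the complex symmetric matrix $B$ and the set $\Lambda\subseteq[r]$ depend only on $Z$, with $\|B\|\le C$. Let $U_\Lambda$ consist of the columns of $U$ in $\Lambda$. Then w.o.p.*
$$
\big\|U_\Lambda^\top BU_\Lambda-n^{-1}(\mathrm{tr}\,B)I\big\|\le C\ell\sqrt{|\Lambda|/n}.
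$$

*Proof.* Treat the real and imaginary parts separately. For a real unit vector $x$, the coordinates of $\sqrt n\,U_\Lambda x$ are independent and sub-Gaussian with unit variance. Since $\ell^2|\Lambda|\le n$, Hanson–Wright with $s=\ell\sqrt{n|\Lambda|}$ gives failure probability $2e^{-c\ell^2|\Lambda|}$. Take a union bound over a $1/4$-net of size $9^{|\Lambda|}$. ∎

For $\Lambda=[r]$ the error is $o(1)$. The same argument shows that the full matrix $U_*:=(u_1,\dots,u_r)$ satisfies $U_*^\top U_*=I+o(1)$ w.o.p.

## Appendix B: The Reduction to Rank One

### B.1 Proof of Lemma 2.1

**The mixing matrix.** Fix a window and put $\Phi:=\nu R(\theta)U$, with columns $\phi_j$. Lemma A.1, applied to $R(\theta)^2$ and $R(\theta)$, and (4) give
$$
\Phi^\top\Phi=I+o(1),\qquad U^\top\Phi=(\nu/t)I+o(1).
$$
We have $(\theta-Z)V=UTU^\top V+(\theta-H)V$ and $\|(\theta-H)V\|\le\ell w$. Multiplying by $R(\theta)$ gives $V=\Phi M^\top+o(1)$. Since $\|M\|\le C$ and $V^\top V=I$, it follows that
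$$
MM^\top=I+o(1),\qquad V^\top\Phi=M+o(1),\qquad M^\top=\nu^{-1}TU^\top V=t^{-1}TM^\top+o(1). \tag{5}
$$
The first identity is the first claim of (a).

**Part (b).** Row $j$ of the last identity in (5) gives $|1-\tau_j/t|\,\|b_j\|=o(1)$. Hence $\tau_j=t+o(1)$ for visible $j$.

For such $j$, consider $(Y_j-\theta)\phi_j$. Its first $N$ coordinates equal
$$
\nu\big(\tau_j\bar u_j^\top R(\theta)\bar u_j-1\big)\bar u_j=o(1).
$$
Its last $4p$ coordinates have norm $O(\sqrt{p/n})=o(1)$ w.o.p., because $\phi_j$ has bounded norm and is independent of the held-out rows of $W$.

With high probability $\|\sigma W\|\le2\sigma+\varepsilon^2/4$. By interlacing, every eigenvalue of $Y_j$ except the largest is then at most $\theta-\varepsilon^2/4$. Therefore $\psi_j=\pm\phi_j+o(1)$, and (5) gives $V^\top\psi_j=\pm b_j+o(1)$.

For $j\ne j'$ visible in windows $\theta$ and $\theta'$, Lemma A.1 with $B=R(\theta)R(\theta')$ shows that the corresponding vectors $\phi_j,\phi_{j'}$ have inner product $o(1)$. This proves (b).

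**A relative perturbation bound.** Write $\iota=\sqrt{-1}$. Let $z=x+\iota y$, where $y\in\{w,\ell w\}$ and $x\in J$ depends only on $Z$. Define
$$
D:=I-g(z)T,\qquad \Delta:=U^\top R(z)U-g(z)I .
$$
The Woodbury identity gives
$$
F:=I+T^{1/2}U^\top(z-H)^{-1}UT^{1/2}=\big(D-T^{1/2}\Delta T^{1/2}\big)^{-1}.
$$
Expanding over the eigenpairs $(\lambda,v)$ of $H$, we obtain
$$
-y\,\mathrm{Im}\,F_{jj}=\tau_j\sum_{(\lambda,v)}\langle v,\bar u_j\rangle^2\frac{y^2}{(x-\lambda)^2+y^2}. \tag{6}
$$

Put $t_*:=1/g(x)$. We have $g(z)=g(x)+\iota yg'(x)+O(y^2)$, and both $g(x)$ and $-g'(x)$ lie in $[c,C]$. Thus
$$
|D_{jj}|\ge c\,(|\tau_j-t_*|+y).
$$
For $k\ge0$ let $\Lambda_k:=\{j:|\tau_j-t_*|\le2^ky\}$, and let $\Lambda_{-1}:=\emptyset$. Assumption 2.2 gives $|\Lambda_k|\le3\cdot2^kKy/w$. The set $[r]$ is covered by $O(\ell)$ shells $\Lambda_k\setminus\Lambda_{k-1}$, and $|D_{jj}|\ge c2^ky$ on shell $k$.

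Consider the rescaled perturbation
$$
\Xi:=|D|^{-1/2}T^{1/2}\Delta T^{1/2}|D|^{-1/2}.
$$
For $k\le k'$, apply Lemma A.1 to $\Lambda_{k'}$. The block of $\Xi$ between shells $k$ and $k'$ then has norm at most
$$
\frac{C\ell\sqrt{2^{k'}Ky/(wn)}}{2^{(k+k')/2}\,y}\le C\ell\sqrt{\frac K{nw^2}}=C\ell^{-4}.
$$
There are $O(\ell^2)$ blocks, so $\|\Xi\|=O(\ell^{-2})$.

Finally, $F=|D|^{-1/2}(\Omega-\Xi)^{-1}|D|^{-1/2}$, where $\Omega:=D|D|^{-1}$ is diagonal and unitary. A Neumann series gives
$$
F_{jj}=\frac{1+O(\ell^{-2})}{D_{jj}}\qquad\text{for all }j. \tag{7}
$$

**The dimension bound in (a).** Take $x=\theta$ and $y=\ell w$. The kernel in (6) is at least $1/2$ on the window. Using (5), $\tau_j\le1$, (6) and (7), we get
$$
cd\le\nu^2\|M\|_F^2\le\sum_j\tau_j\|V^\top\bar u_j\|^2\le2y\sum_j|F_{jj}|\le C\sum_{k\le C\ell}2^{-k}|\Lambda_k|\le CK\ell^2 .
$$

**Part (c).** By (4), $g>1/\tau_i$ at the left endpoint of $J$ and $g<1/\tau_i$ at the right endpoint. Choose $x\in J$ with $\tau_ig(x)=1$, and take $y=w$. Then $D_{ii}=\iota\tau_iw|g'(x)|(1+O(w))$. Equations (4), (6) and (7) give
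$$
\tau_i^2\sum_{(\lambda,v)}\langle v,\bar u_i\rangle^2\frac{w^2}{(x-\lambda)^2+w^2}=\nu(x)^2+o(1).
$$
Choose a grid point $\theta$ within $w$ of $x$. The kernel is at most $1$ inside this window and at most $(\ell-1)^{-2}$ outside it. Since $\|\bar u_i\|\le1$, we obtain $\tau_i^2\|V^\top\bar u_i\|^2\ge\nu(\theta)^2-o(1)$. This says $\|b_i\|\ge1-o(1)$. The matching upper bound follows from (5). ∎

### B.2 Estimation of the Cumulant

Condition on $(U,Z)$ and fix a window in which Lemma 2.1(a) holds.

**Lemma B.1.** *For either batch, w.o.p. $\|\widehat{\mathcal C}-\mathcal C\|\le\ell^{-3}$. For each fixed symmetric matrix $G$, w.o.p.*
$$
\|\widehat{\mathcal C}(G)-\mathcal C(G)\|\le\ell^{-3}\|G\|_F/\sqrt d .
$$

*Proof.* Let $\Sigma$ be the covariance of a sample $x$, and let $\|G\|_F=1$. A random sign has fourth cumulant $-2$, and a Gaussian has fourth cumulant $0$. Hence
$$
\begin{aligned}
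\mathbb E\langle P,G\rangle^2&=\mathrm{var}(x^\top Gx)=2\,\mathrm{tr}(G\Sigma G\Sigma)-2\langle G,\mathcal C(G)\rangle,\\
\mathbb E\langle Q,G\rangle^2&=2\,\mathrm{tr}(G\Sigma G\Sigma).
\end{aligned}
$$
So $\widehat{\mathcal C}$ is unbiased. Both second moments are at most $C$, because $\|\Sigma\|\le C$.

By (2), $x$ is the image of a vector of independent sub-Gaussian variables under a map of norm at most $C$. Hanson–Wright gives, w.o.p.,
$$
\|x\|^2,\ \|x'\|^2\le Cd\ell^2,\qquad|\langle P,G\rangle|,\ |\langle Q,G\rangle|\le\ell^2 . \tag{8}
$$
Replace a summand by zero when the relevant bounds in (8) fail. W.o.p. this changes no summand. By Cauchy–Schwarz, it changes each mean by $n^{-\omega(1)}$.

For the first claim, the truncated operator $S=\langle P,\cdot\rangle P$ has norm at most $L=Cd^2\ell^4$, and $\|\mathbb ES^2\|\le CL$. Since $L/p=O(\ell^{-11})$, matrix Bernstein gives a deviation of $O(\ell^{-9/2})$.

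For the second claim, the truncated matrix $S=\langle P,G\rangle P$ has norm at most $Cd\ell^4$. Moreover,
$$
P^2\preceq\|x\|^2xx^\top+\|x'\|^2x'x'^\top,
$$
so $\|\mathbb ES^2\|\le Cd\ell^6$. Matrix Bernstein gives a deviation of
$$
O\big(\ell^{9/2}\sqrt{d/n}+\ell^7d/n\big)=O\big(\ell^{-7/2}/\sqrt d\big).
$$

The same bounds hold for $Q$, which has the form of $P$ with $(x\pm x')/\sqrt2$ in place of $x,x'$. ∎

### B.3 Proof of Lemma 2.2

The operator $\mathcal C$ is positive semidefinite, and $\langle G,\mathcal C(G)\rangle\le\|M^\top GM\|_F^2$. Hence $\|\mathcal C\|\le1+o(1)$. Also, $\mathrm{tr}\,\mathcal C=\sum_j\|b_j\|^4\le(1+o(1))d$. By Lemma B.1 and Weyl's inequality, $\Pi$ has rank at most $3d$.

Thus w.o.p. every sampled $G$ satisfies $\|G\|_F\le3\ell\sqrt d$. Each $G$ is independent of the second batch, so Lemma B.1 gives
$$
\widehat{\mathcal C}_2(G)=\mathcal C(G)+o(1)\quad\text{in all trials.} \tag{9}
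$$

**Part (a).** The score equals $\sum_j\langle\xi,b_j\rangle^4+o(1)$, and $\sum_j\langle\xi,b_j\rangle^2=1+o(1)$. The claim follows.

**Part (b).** Lemma 2.1(a) gives
$$
\sum_{j\ne i}A_j=I-A_i+o(1). \tag{10}
$$
Since $\|b_i\|=1+o(1)$, this implies $\langle A_i,A_j\rangle=o(1)$ uniformly in $j\ne i$. Next,
$$
1-o(1)\le\langle A_i,\widehat{\mathcal C}_1(A_i)\rangle\le(1+o(1))\|\Pi A_i\|_F^2+\tfrac12\|A_i-\Pi A_i\|_F^2 ,
$$
so $\|A_i-\Pi A_i\|_F=o(1)$.

Write $G=\zeta\,\Pi A_i/\|\Pi A_i\|_F+G'$. Here $\zeta\sim\mathcal N(0,1)$ is independent of $G'$, and $\langle G',A_i\rangle=0$. Each $\langle G',A_j\rangle$ is a centered Gaussian of variance at most $1+o(1)$. Since $r\le n^{3/4}$, all of them have absolute value at most $1.3\sqrt\ell$ with probability $1-o(1)$. Independently, $\zeta\in[1.4\sqrt\ell,2\sqrt\ell]$ with probability $n^{-0.98-o(1)}$. Therefore w.o.p. both events occur in at least one of the $n$ trials.

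In that trial,
$$
\kappa:=\langle G,A_i\rangle\in[1.39\sqrt\ell,3\sqrt\ell],\qquad|\langle G,A_j\rangle|\le\mu:=1.31\sqrt\ell\quad(j\ne i).
$$
Let $\xi$ be any unit vector and put $\alpha:=\langle\xi,b_i\rangle^2$. By (9) and (10),
$$
\big|\xi^\top\widehat{\mathcal C}_2(G)\xi-\kappa\alpha\big|\le\mu(1-\alpha)+o(\sqrt\ell).
$$
Taking $\xi=b_i/\|b_i\|$ shows that the top eigenvalue is at least $\kappa-o(\sqrt\ell)$. The top eigenvector therefore satisfies $(\kappa-\mu)(1-\alpha)\le o(\sqrt\ell)$. Hence $\alpha\ge1-o(1)$, and its score is at least $\alpha^2-o(1)$. ∎

### B.4 Proof of Theorem 2.1

Label each candidate of score at least $0.99$ by an index $j$ maximizing $\langle\xi,b_j\rangle^2$. By Lemma 2.2(a), this index is visible. Lemma 2.1(b) then gives
$$
t=\tau_j+o(1),\qquad\langle V\xi,\psi_j\rangle^2\ge\text{score}-o(1). \tag{11}
$$
In particular, $V\xi$ is within distance $0.11$ of $\pm\psi_j$.

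Candidates with the same label thus have absolute inner product above $1/2$. Candidates with different labels have absolute inner product at most $0.22+o(1)$. So the scan keeps exactly one candidate for each label that occurs, and it has the highest score for that label.

If $\tau_i\ge\sigma+2\varepsilon$, Lemmas 2.1(c) and 2.2(b) supply a candidate with label $i$ and score at least $1-o(1)$. By (11), the candidate kept for $i$ is $\pm\psi_i+o(1)$. The final deletion removes every label with $\tau_i<\sigma+2\varepsilon$ and no label with $\tau_i\ge\sigma+4\varepsilon$. ∎

## Appendix C: Optimal Error

Constants in this appendix may also depend on $\sigma$ and on the number of AMP steps.

### C.1 The Rank-One Problem

Let $B=\lambda uu^\top+W$, where $u=s/\sqrt n$ and $s$ is uniform on $\{\pm1\}^n$. We use two published results.

**Fact C.1 (Deshpande et al., 2017).** The function $q$ is well defined, continuous and nondecreasing. For fixed $\lambda>0$,
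$$
\mathbb E\big\|uu^\top-\mathbb E[uu^\top\mid B]\big\|_F^2\to1-q(\lambda)^2 .
$$

**Fact C.2 (Montanari and Venkataramanan, 2021).** Fix $\lambda>1$ and run (3) from the top eigenvector of $B$. Define
$$
q_{-1}=1-\lambda^{-2},\qquad q_k=\mathbb E\tanh(\lambda^2q_{k-1}+\lambda\sqrt{q_{k-1}}\,\zeta).
$$
For fixed $k\ge0$, both $|\langle s,m^k\rangle|/n$ and $\|m^k\|^2/n$ converge in probability to $q_k$. Moreover, $q_k$ increases to $q(\lambda)$.

### C.2 Proof of Theorem 2.2(a) and (b)

For $\tau_i\ge\sigma+2\varepsilon$, put $\lambda_i:=\tau_i/\sigma$. Let $\tilde m_i^k$ be the *ideal* iterates of (3) with input $(Y_i/\sigma,\lambda_i,\psi_i)$. They depend only on $(s_i,W)$, and $\|\tilde m_i^k\|\le\sqrt n$ for $k\ge0$. By Hoeffding's inequality, w.o.p. $|\langle u_j,\tilde m_i^k\rangle|\le\ell$ for all $j\ne i$. Therefore
$$
\|(Y-Y_i)\tilde m_i^k\|\le\|U_*\|\,\ell\sqrt r=o(\sqrt n). \tag{12}
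$$

The recursion is odd in its starting vector, so we may ignore global signs. By Theorem 2.1, the actual and ideal values of $h^0$ and $m^{-1}$ differ by $o(\sqrt n)$, and their parameters $\lambda$ differ by $o(1)$. Write
$$
Ym_i^k-Y_i\tilde m_i^k=Y(m_i^k-\tilde m_i^k)+(Y-Y_i)\tilde m_i^k .
$$
We have $\|Y\|\le C$, the function $\tanh$ is $1$-Lipschitz, and all iterates have norm $O(\sqrt n)$. Induction using (12) shows that, for each fixed $k$, with high probability
$$
\max_{i\in\mathcal I}\|m_i^k-\tilde m_i^k\|=o(\sqrt n).
$$

The convergence as $n\to\infty$ in Fact C.2 is uniform over compact subsets of $\lambda>1$. To see this, suppose $\lambda_n\to\lambda>1$ and use the same $(s,W)$ for both parameters. The top eigenvalue is separated by a constant gap with high probability, so the top eigenvectors differ by $o(1)$ up to sign. The induction above then applies. Also, $q_k\to q$ uniformly on such sets, by Dini's theorem.

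Let $\omega_i:=\langle u_i,m_i\rangle^2/\|m_i\|^2$ after $k$ steps. We conclude that, for $i\in\mathcal I$,
$$
\omega_i=q_k(\lambda_i)+o(1),\qquad c_i=\tau_iq_k(\lambda_i)+o(1), \tag{13}
$$
where the errors are bounded and tend to zero in probability uniformly in $i$. Taking $k$ large proves (a).

For (b), the increments $P_i-P_{i-1}$ are mutually orthogonal projectors of rank at most one. Hence $\|\widehat X\|_F^2\le\sum_ic_i^2$. The ordering gives $\widehat X\succeq c_iP_i$, so $u_i^\top\widehat Xu_i\ge c_i\omega_i$. On the event of Theorem 2.1, therefore,
$$
\|\widehat X\|_F^2-2\langle X,\widehat X\rangle\le\sum_{i\in\mathcal I}(c_i^2-2\tau_ic_i\omega_i).
$$
Off that event, the left side is at most $9r$. Also, $\mathbb E\|X\|_F^2=\sum_i\tau_i^2+O(r^2/n)$. Taking expectations and using (13) gives
$$
\mathbb E\|\widehat X-X\|_F^2\le\sum_i\tau_i^2-\sum_{i:\,\tau_i\ge\sigma+4\varepsilon}\tau_i^2q_k(\lambda_i)^2+o(r).
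$$
Choose $\varepsilon$ so that $q(1+4\varepsilon/\sigma)^2\le\eta/2$. Then choose $k$ so that $q-q_k\le\eta/4$ on $[1+2\varepsilon/\sigma,1/\sigma]$. This proves (b). ∎

### C.3 Proof of Theorem 2.2(c)

The argument integrates the error over all noise levels. Part (b) bounds the integrand from above, and the entropy of the components leaves no slack in the integral.

Let $e(\beta)$ be the minimum mean squared Frobenius error at noise level $\sigma=\beta^{-1/2}$, and define
$$
f(\beta):=\sum_i\tau_i^2\big(1-q(\tau_i\sqrt\beta)^2\big).
$$
Both functions are nonincreasing and at most $2r$. For every fixed $\beta>0$,
$$
e(\beta)\le f(\beta)+o(r). \tag{14}
$$
For $\beta\ge1$ this follows from (b). For $\beta<1$ the zero estimator suffices.

In Frobenius-orthonormal coordinates, $W$ has independent entries of variance $2/n$. The identity of Guo et al. (2005) therefore expresses the mutual information between the components and $Y$, at $\beta=\beta_1$, as
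$$
I(\beta_1)=\frac n4\int_0^{\beta_1}e(\beta)\,d\beta .
$$
In the rank-one problem the information is at most $n\log2$. Fact C.1 and Fatou's lemma thus give $\int_0^\infty(1-q(\sqrt\beta)^2)\,d\beta\le4\log2$. Rescaling each summand of $f$ yields
$$
\int_0^\infty f(\beta)\,d\beta\le4r\log2. \tag{15}
$$

Next we bound $I(\beta_1)$ from below. When $\|W\|\le3$, comparing Rayleigh quotients gives
$$
\langle\psi_i,u_i\rangle^2\ge1-6\sigma/\tau_0\quad\text{for all }i. \tag{16}
$$
Fix $\delta\in(0,1/2)$ and take $\beta_1$ to be a large constant. Apply Theorem 2.1 with $\varepsilon=\tau_0/8$. By (16), with high probability each $s_i$ is within Hamming distance $\delta n$ of one of the $2r$ vectors $\pm\mathrm{sign}(v_j)$.

The algorithm's randomness is independent of the data. Counting the remaining possibilities therefore bounds the conditional entropy of the components given $Y$ by
$$
r\big(n\,h(\delta)+\log(2r)\big)+o(rn),
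$$
where $h$ is the binary entropy. Thus $I(\beta_1)\ge rn(\log2-h(\delta)-o(1))$. With (15), this gives
$$
\int_0^{\beta_1}(f-e)\,d\beta\le(4h(\delta)+o(1))\,r .
$$

By (14) and dominated convergence, the negative part of $f-e$ contributes $o(r)$ to this integral. Since $\delta$ is arbitrary and $\beta_1$ may be arbitrarily large, $\int|f-e|=o(r)$ on every fixed bounded interval. For fixed $\beta,\rho>0$, monotonicity now gives
$$
e(\beta)\ge\frac1\rho\int_\beta^{\beta+\rho}e\ \ge\ f(\beta+\rho)-o(r).
$$
The functions $f/r$ are equicontinuous on bounded intervals, because $q$ is continuous. Letting $\rho\to0$ proves $e(\beta)\ge f(\beta)-o(r)$. ∎

## Appendix D: Proof of Theorem 2.3

We use a basin-of-attraction argument of the kind given for Hopfield networks by Komlós and Paturi (1988).

Here $\sigma=o(1)$, so Theorem 2.1 gives $\mathcal I=[r]$. By (16), after a global sign change, each $\mathrm{sign}(v_i)$ differs from $s_i$ in $o(n)$ coordinates, uniformly in $i$.

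**Each component is a fixed point with a margin.** We have
$$
(Ys_i)_a=\tau_is_{i,a}+\frac1n\sum_{j\ne i}\tau_js_{j,a}\langle s_j,s_i\rangle+\sigma(Ws_i)_a .
$$
Given $s_i$, the middle term is $O(r/n)$ plus a sum of fewer than $rn$ independent centered variables bounded by $1/n$. So it is $O(\ell\sqrt{r/n})=o(1)$ w.o.p.

The variables $(Ws_i)_a$ have law $\mathcal N(0,1+1/n)$. With high probability, all of them are at most $(1+\gamma/2)\sqrt{2\log(nr)}$ in absolute value. Hence
$$
s_{i,a}(Ys_i)_a\ge\mu:=\gamma\tau_0/3\qquad\text{for all }i,a. \tag{17}
$$

**Errors contract.** A $k\times r$ matrix of independent signs has norm at most $C(\sqrt k+\sqrt r+s)$ with probability at least $1-2e^{-s^2}$ (Vershynin, 2018). Fix $\delta\in(0,1/2)$. By a union bound, with high probability every submatrix of $U_*$ with at most $\delta n$ rows has norm at most $C\sqrt{\delta\log(1/\delta)}+o(1)$.

We also have $\|U_*\|\le2$ and $\|\sigma W\|=o(1)$. We can therefore choose the constant $\delta$ so that
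$$
\|Yz\|\le\frac\mu3\|z\|\quad\text{for every $z$ with at most $\delta n$ nonzero coordinates.}
$$

Suppose a sign vector $x$ differs from $s_i$ in $k\le\delta n$ coordinates. By (17), $\mathrm{sign}(Yx)$ can differ from $s_i$ at coordinate $a$ only if $|(Y(x-s_i))_a|\ge\mu$. The number of such coordinates is at most
$$
\|Y(x-s_i)\|^2/\mu^2\le4k/9 .
$$
So each rounding step at least halves the number of errors, and none remain after $\lceil\log_2n\rceil+1$ steps.

Finally, $U_*$ has full column rank, so the matrices $u_iu_i^\top$ are linearly independent. When $\sigma=0$, equation (1) therefore determines the weights. ∎
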